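# EXPLICIT SOLUTIONS FOR INTERVAL SEMIDEFINITE LINEAR PROGRAMS: THE COMPLETE LIST OF OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the real semidefinite programs

$$(IVP)\qquad \text{maximize } \operatorname{trace}CX\quad\text{subject to}\quad L\preceq A(X)\preceq U.$$

Wolkowicz solved them for onto operators $A$, using arithmetic, square roots and spectral decompositions of symmetric matrices. We drop the onto assumption and determine all operators $A$ for which finitely many such operations solve every feasible, bounded instance. They form three classes. Allowing radicals of every order adds exactly three more. For these operators the dual also has an explicit solution, under a constraint qualification that is automatic in the onto case. For every other operator, some strictly feasible instance has an optimal value that these operations cannot produce. This happens already when the range of $A$ is the space of $3\times3$ Hankel matrices.

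**Key words:** Semidefinite linear programming, explicit solutions, Loewner partial order, spectral decomposition, Galois group.

**AMS Subject Classification:** Primary 90C22, Secondary 12F10, 15A63.

## 1 INTRODUCTION

Our subject is the program

$$\textbf{(IVP)}\qquad\begin{array}{ll}\text{maximize}&\operatorname{trace}CX\\ \text{subject to}&L\preceq A(X)\preceq U,\end{array}$$

where $A:\mathcal S^n\to\mathcal S^m$ is an *arbitrary* linear operator. Here $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices, with the Loewner order $\preceq$ and the inner product $\langle C,X\rangle=\operatorname{trace}CX$. We write $V$ for the range of $A$ and $d=\dim V$. The *order* $k$ of $V$ is the dimension of the sum of the column spaces of its members. After deleting the common null space, we may regard $V$ as a subspace of $\mathcal S^k$. We identify symmetric matrices with quadratic forms.

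Ben-Israel and Charnes [4] solved interval linear programs of full row rank in closed form. Wolkowicz [19, Theorem 2.2] did the same for (IVP) with $A$ onto, and suggested that the finite pivot method of [15] might then carry over to general semidefinite programs. Vanderbei and Yang [18] solved another special class. Later explicit formulas and reductions use a doubly autoparallel or Jordan algebra structure shared by the operator and the other data [13, 14]. Problems of order two with one scalar constraint are solved in quantum hypothesis testing, see e.g. [5, Section 2.3]. All of these give sufficient conditions.

In the other direction, Nie, Ranestad and Sturmfels [12] computed the algebraic degree of generic semidefinite programs and observed that radicals do not suffice in general. For similar uses of Galois theory, see [2, 3]. Such results do not locate the limits of Wolkowicz's theorem. They do not treat a prescribed operator, and his formulas already use eigenvalues, which have unbounded degree and need not be expressible by radicals.

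We therefore admit spectral decompositions of any size. For a field $K\subset\mathbb R$, let $E_0(K)$ be the smallest field containing $K$ that is closed under square roots of positive elements and eigenvalues of symmetric matrices. Define $E_1(K)$ in the same way, allowing roots of all orders of positive elements. If $K$ is generated by the data, the formulas of [19] are evaluated in $E_0(K)$. Consider the classes

- **(A1)** $d=k(k+1)/2$;
- **(A2)** $d=1$;
- **(A3)** $k=d=2$;
- **(B1)** $k=3$, and $V$ is the orthogonal complement in $\mathcal S^3$ of a matrix of rank one;
- **(B2)** $k=3$, and the forms in $V$ have a common linear factor;
- **(B3)** $k=3$, $d=2$, and $V$ contains a matrix of rank one.

The onto case is (A1) with $k=m$.

Our main result, Theorem 2.2, says that all feasible, bounded instances with operator $A$ can be solved in $E_0$ if and only if $V$ is in one of (A1)–(A3). They can be solved in $E_1$ if and only if $V$ is in one of the six classes. Sufficiency uses classical tools, and most of the work lies in proving that the lists are complete. Section 3 gives an integer example and its consequence for finite pivot methods.

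## 2 THEORETICAL RESULTS

Since the interval $L\preceq Y\preceq U$ is compact, a feasible (IVP) is bounded exactly when $C\perp\mathcal N(A)$, as in [19, Lemma 2.1]. Then $C=A^*(\bar C)$ for some $\bar C$, and the program becomes

$$\textbf{(SIVP)}\qquad\text{maximize }\langle\bar C,Y\rangle\quad\text{subject to}\quad Y\in V,\quad L\preceq Y\preceq U.$$

Use a spectral decomposition to write $U-L=HH^T$, with $H$ of full column rank $p$. The interval consists of the matrices $L+HWH^T$ with $0\preceq W\preceq I_p$. Our constraint qualification is

$$L+HWH^T\in V\quad\text{for some }0\prec W\prec I.\tag{2.1}$$

It always holds when $A$ is onto. The dual, with multipliers in the polar of the minimal cone as in [19], is

$$\text{minimize }\langle U,S_2\rangle-\langle L,S_1\rangle\quad\text{subject to}\quad A^*(S_2-S_1)=C,\quad H^TS_iH\succeq0\ \ (i=1,2).$$

Let $G_+$ and $G_-$ denote the positive and negative parts of $G=G_+-G_-$. For $\Lambda\in V^\perp$ put

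$$G_\Lambda=H^T(\bar C+\Lambda)H,\qquad\psi(\Lambda)=\langle\bar C+\Lambda,L\rangle+\operatorname{trace}(G_\Lambda)_+.$$

We first record the optimality conditions. The argument is ordinary Lagrangian duality, as in the quantum Neyman–Pearson lemma [8].

**Theorem 2.1** *Suppose that $C=A^*(\bar C)$ and (2.1) holds. Then $\psi$ attains its minimum, which is the primal and dual optimal value. Let $\Lambda$ be a minimizer, and let $P_+$ and $P_0$ project orthogonally onto the positive and null spectral subspaces of $G_\Lambda$. Then $X$ is optimal if and only if*

$$A(X)=L+H(P_++T)H^T\quad\text{for some }0\preceq T\preceq P_0.\tag{2.2}$$

*The dual optimal pairs are*

$$S_2=(H^\dagger)^T(G_\Lambda)_+H^\dagger+R,\qquad S_1=S_2-\bar C-\Lambda,\tag{2.3}$$

*where $\Lambda$ minimizes $\psi$, $R$ is symmetric with $H^TRH=0$, and $\dagger$ denotes the Moore–Penrose inverse.*

**Proof.** Write $G=G_\Lambda$. For $0\preceq W\preceq I$,

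$$\operatorname{trace}G_+-\langle G,W\rangle=\langle G_+,I-W\rangle+\langle G_-,W\rangle\ge0,$$

with equality exactly when $W=P_++T$ as in (2.2). So $\psi$ is the Lagrangian dual function for the constraint $Y\in V$. By (2.1) a multiplier exists [16, Theorem 28.2], and (2.2) follows.

A dual feasible pair has $S_2-S_1=\bar C+\Lambda$ with $\Lambda\in V^\perp$. Its value is $\langle\bar C+\Lambda,L\rangle+\operatorname{trace}S$, where $S=H^TS_2H$ satisfies $S\succeq0$ and $S\succeq G$. Finally,

$$\operatorname{trace}S-\operatorname{trace}G_+=\langle S-G,P_+\rangle+\langle S,I-P_+\rangle\ge0,$$

with equality exactly when $S=G_+$. □

For onto $A$ we have $\Lambda=0$, and (2.2)–(2.3) are Wolkowicz's representations. In general, we must decide when they can be evaluated.

From now on $E$ is $E_0$ or $E_1$, the field $K\subset\mathbb R$ is finitely generated, and $F=E(K)$. An object is *over $F$* if its entries or coefficients lie in $F$. Note that $F$ is algebraic over $K$, and that adjoining finitely many elements of $F$ to $K$ does not change $F$.

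**Remark 2.1** *A polynomial $f$ over $F$ with only real roots splits in $F$* (compare [17]). Indeed, take $f$ squarefree. Multiplication by $s$ on $F[s]/(f)$ is self-adjoint for the positive definite form $\sum_{f(r)=0}g(r)h(r)$. Gram–Schmidt then gives a symmetric matrix over $F$ whose eigenvalues are the roots.

*If $E=E_1$, then $F(i)$ is closed under all complex radicals.* For the modulus this is the definition. For the argument, $\cos(\theta/j)$ is a root of the real-rooted polynomial $T_j(s)-\cos\theta$, where $T_j$ is the Chebyshev polynomial. In particular, real roots of quartics over $F$ then lie in $F$.

We now construct primal solutions.

**Lemma 2.1** *Let $V$ be in (A1)–(A3), or let $E=E_1$ and $V$ be in (B1)–(B3). If $V,\bar C,L,U$ are over $F$ and (SIVP) is feasible, then it has an optimal solution over $F$.*

**Proof.** We use two facts. The first is Albert's criterion [1]:

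$$\begin{bmatrix}P&R^T\\R&S\end{bmatrix}\succeq0\iff S\succeq0,\quad\mathcal R(R)\subset\mathcal R(S),\quad P\succeq R^TS^\dagger R.\tag{2.4}$$

The second concerns a pencil $U-sB$ that contains a semidefinite matrix $P$. *If $U$ and $B$ have no common null vector, then $\det(U-sB)$ has no nonreal zero, and so is not the zero polynomial.* Indeed, $(P-zB)v=0$ with $z$ nonreal gives $v^*Pv=0$, hence $Pv=Bv=0$.

After an orthogonal congruence, the members of $V$ vanish outside their leading $k\times k$ block. By (2.4), the constraints become a matrix interval for that block. So assume $m=k$. The normal forms used below require only linear algebra and quadratic equations.

*(A1).* The operator is now onto, and (2.2) applies with $\Lambda=0$.

*(A2).* Write $Y=sB$. The feasible $s$ form a compact interval. Each endpoint is a zero of $\det(U-sB)$ or $\det(sB-L)$, computed after deleting the common null space of that pencil. Apply the second fact and Remark 2.1.

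*(A3) and (B1).* We must maximize some $\langle G,W\rangle$ subject to $0\preceq W\preceq I_p$ and $\langle B,W\rangle=b$. Either $p\le2$, or $p=3$ and $B$ has rank one. If $b$ is an extreme value of $\langle B,W\rangle$ on the interval, then by (2.2) the feasible set is itself a matrix interval, and the onto case applies.

Otherwise, the minimizers of $\operatorname{trace}(G+\lambda B)_+-\lambda b$ form a compact interval. Let $\lambda_0$ be an endpoint. The function is not affine near $\lambda_0$. If the rank of $G+\lambda B$ drops at $\lambda_0$, then $\lambda_0$ is a root of a nonzero minor, of degree at most two.

If the rank does not drop, the inertia is constant near $\lambda_0$. Both signs occur, since the function is not affine, and one of them occurs only once. So the function is locally an affine function plus or minus a simple eigenvalue $\mu(\lambda)$, which is not affine. Stationarity reads $\mu'(\lambda_0)=\kappa$ with $\kappa\in F$.

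- For $p=2$, $\mu$ is an affine function plus or minus the square root of a quadratic. Squaring gives a nontrivial equation of degree at most two for $\lambda_0$.
- For $p=3$, the characteristic equation is linear in $\lambda$. It gives $\lambda=r(\mu)$, where $r$ is a cubic divided by a quadratic. Then $\kappa r'(\mu)=1$ is a nontrivial equation of degree at most four.

Hence $\lambda_0\in F$. In (2.2) it remains to satisfy $\langle B,P_++T\rangle=b$. Take $T$ on the segment joining a minimizer and a maximizer of $\langle B,T\rangle$ over $0\preceq T\preceq P_0$.

*(B2).* Here $Y=\begin{bmatrix}\alpha&u^T\\u&0\end{bmatrix}$ with $u\in\mathbb R^2$, and $\alpha$ is either free or zero. By (2.4), $u$ lies in an affine subspace and $f(u)\le\alpha\le g(u)$, where $f$ and $-g$ are strictly convex quadratics on that subspace. Eliminate $\alpha$. We must then maximize an affine or strictly concave quadratic function over the intersection of at most two solid ellipses.

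Square roots suffice if the subspace has dimension below two, if an ellipse is a point, or if the unconstrained maximizer is feasible. Otherwise some maximizer lies on a boundary ellipse, which we parametrize by an angle $\theta$. The objective and the other constraint become trigonometric polynomials of degree at most two. Some maximizer has $\theta=\pi$, or is an isolated zero of the other constraint or of the derivative of the objective. These equations have degree at most four in $\tan(\theta/2)$.

*(B3).* Write $Y=\alpha e_1e_1^T+sB$, and let $s_0$ be the largest optimal $s$. By (A2), it suffices to show $s_0\in F$. Let $\Delta_U(s)=\det(U-sB)$, and let $\delta_U(s)$ be the trailing $2\times2$ minor. Define $\Delta_L,\delta_L$ likewise.

If $\delta_U\equiv0$, the second fact gives a common null vector $v'$ of the trailing blocks of $U$ and $B$. With $v=(0,v')$, feasibility forces $(U-s_0B)v=0$. Since $k=3$, we have $Bv\ne0$, so $s_0\in F$. The case $\delta_L\equiv0$ is the same. Roots of a nonzero $\delta_U$ or $\delta_L$ also lie in $F$.

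In the remaining case, the constraints near $s_0$ are

$$\Delta_L/\delta_L\le\alpha\le\Delta_U/\delta_U.$$

The polynomial $\Delta_U\delta_L-\Delta_L\delta_U$ has degree at most four, because the terms in $s^5$ cancel. If $s_0$ is not an isolated zero of it, then all nearby $s$ are feasible. Maximizing over $\alpha$ then leaves a function $c_1\Delta/\delta+c_2s$. It is stationary at $s_0$, and nonconstant by the choice of $s_0$. The numerator of its derivative has degree at most four. □

For the converse we need Hilbert's irreducibility theorem in the following form [10, Chapter 9]. *If $f\in K(t)[s]$ is separable, then the rational $t_0$ for which $f(t_0,s)$ is defined, is separable, and has the same Galois group over $K$ as $f$ has over $K(t)$, are dense in $\mathbb R$.* Its first use is to show that explicitness survives certain limits.

**Lemma 2.2** *Let $a\in F$, and let $\varphi:(a,a+\delta)\to\mathbb R$ be semialgebraic over $F$. Suppose that $\varphi(t)\in F$ for all rational $t$ in this interval, and that $\varphi(t)\to\alpha\in\mathbb R$ as $t\downarrow a$. Then $\alpha\in F$.*

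**Proof.** All Galois extensions denoted by $N$ below are finite and contain $i$, and $\tau$ is complex conjugation. Call a group $\Gamma\ni\tau$ of automorphisms *persistent* if it is generated by the $\Gamma$-conjugates of $\tau$ and, when $E=E_1$, its stabilizer $\Gamma_0$ of $i$ is perfect.

*Every $\operatorname{Gal}(N/F)$ is persistent.* The fixed field of the normal closure of $\tau$ is real and Galois over $F$, so it equals $F$ by Remark 2.1. If $E=E_1$, the same remark and Kummer theory show that $F(i)$ has no nontrivial cyclic extension. So $\operatorname{Gal}(N/F(i))$ is perfect.

*Every persistent subgroup $\Gamma$ of $\operatorname{Gal}(N/K)$ fixes $N\cap F$.* An element of $F$ lies in a finite tower $K=K_0\subset K_1\subset\cdots$ of real fields, in which each step is Galois or, if $E=E_1$, adjoins a real radical. Regard $\mathcal G_j=\operatorname{Gal}(NK_j/K_j)$ as a subgroup of $\operatorname{Gal}(N/K)$. It contains $\tau$. Suppose $\Gamma\subset\mathcal G_j$. At a Galois step, $\mathcal G_{j+1}$ is normal in $\mathcal G_j$, and so contains $\Gamma$. At a radical step, $\mathcal G_{j+1}$ contains a normal subgroup of $\mathcal G_j$ with solvable quotient. It therefore contains $\Gamma_0$, and hence $\Gamma$. The claim follows by induction.

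Now enlarge $K$ inside $F$ so that $a$ and $\varphi$ are defined over $K$. Take a monic separable $f\in K(t)[s]$, divisible by $s^2+1$, with $f(t,\varphi(t))=0$ near $a$. Its roots $\varphi_1=\varphi,\varphi_2,\dots$ are convergent Puiseux series in $t-a$, with coefficients in the algebraic closure $\bar K$.

The group $\operatorname{Gal}(\bar K/F)$ acts on the coefficients and permutes these series. This action factors through some $\operatorname{Gal}(N/F)$. Its image $\Gamma$ in the Galois group of $f$ over $K(t)$ is therefore persistent. If $\alpha\notin F$, then $\Gamma$ moves $\varphi_1$, whose constant term is $\alpha$.

Choose a rational $t_0>a$, close to $a$, by Hilbert's theorem. Under the labelling $\varphi_j\mapsto\varphi_j(t_0)$, the specialized group is a subgroup of the generic group, and so equals it. Complex conjugation permutes the values as it permutes the series, because $t_0-a>0$. Thus a persistent group moves $\varphi(t_0)\in F$, a contradiction. □

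**Lemma 2.3** *Let $h$ be convex, semialgebraic over $F$, and finite near $0\in\mathbb R^q$. If $h(u)\in F$ for all $u\in F^q$ near $0$, then the subdifferential $\partial h(0)$ contains a point of $F^q$.*

**Proof.** The directional derivative $h_0=h'(0;\cdot)$ is the support function of the compact set $\partial h(0)$ [16, Theorem 23.4]. By Lemma 2.2 it maps $F^q$ into $F$. So do the functions $h_j=h_{j-1}'(e_j;\cdot)$ for $j=1,\dots,q$. These are the support functions of the faces obtained by maximizing the coordinates in turn. The last face is the single point $(h_q(e_1),\dots,h_q(e_q))$. □

**Lemma 2.4** *Let $\nu=5$, or let $\nu=3$ and $E=E_0$.*

*(a) An irreducible polynomial of degree $\nu$ over $K$ with exactly two nonreal roots remains irreducible over $F$.*

*(b) Let $f,g\in K[s]$ be coprime. Suppose that $f+cg$ has degree $\nu$ and exactly two nonreal roots for all $c$ in an open interval. Then, for some rational $c$ in that interval, it has no root in $F$.*

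**Proof.** (a) The Galois group is transitive of prime degree and contains the transposition $\tau$, so it is the full symmetric group. Follow a tower as in Lemma 2.2. A Galois step leaves a normal subgroup containing $\tau$. For $\nu=5$, a radical step leaves a subgroup containing $\tau$ and the alternating group. So the group never changes.

(b) By Gauss's lemma, $f+cg$ is irreducible over $K(c)$. Apply Hilbert's theorem and (a). □

This use of complex conjugation is akin to the classical theory of real radicals, see [9].

Call $V$ *$E$-solvable* if, for some finitely generated $K\subset\mathbb R$, the value of (SIVP) lies in $E(K)$ for all rational $\bar C$ and all rational $L\prec0\prec U$. We may enlarge $K$, so we always assume that $V$ is over $K$. A *test problem* is a strictly feasible program

$$\text{maximize }\langle G,Y\rangle\quad\text{subject to}\quad Y\in Y_0+V,\quad Y[\mathcal I]\succeq L,\quad Y[\mathcal J]\preceq U,$$

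with data over $F$. Here $Y[\mathcal I]$ and $Y[\mathcal J]$ are principal submatrices, possibly empty.

We say that $V$ *reduces* to the spaces obtained from it by finitely many of the following operations:

- an invertible real change of variables;
- setting some variables equal to zero;
- passing to $\lim_{t\downarrow0}P_tVP_t^T$ in the Grassmannian, where $P_t$ is an invertible matrix over $\mathbb R(t)$.

**Lemma 2.5** *Let $V$ be $E$-solvable, with field $K$. Then every test problem with a nonempty bounded optimal set has an optimal solution over $F$. Moreover, every space to which $V$ reduces is $E$-solvable.*

**Proof.** On the open set $L\prec0\prec U$, the value of (SIVP) is semialgebraic, convex in $\bar C$ and concave in $(L,U)$. So it is continuous in each entry. By Lemma 2.2 and induction on the number of irrational entries, it lies in $F$ for all such data over $F$.

Translate a test problem by a strictly feasible point over $F$, so that $Y_0=0$ and $L\prec0\prec U$. Extend $L$ by the diagonal block $-t^{-1}I$, and $U$ by $t^{-1}I$. The resulting (SIVP) has a smaller feasible set, but it contains any given strictly feasible point once $t$ is small. By Lemma 2.2, the value of the test problem lies in $F$ whenever it is finite. If the optimal set is nonempty and bounded, the value is finite for nearby $G$, and its subdifferential in $G$ is the optimal set. Lemma 2.3 gives the first assertion.

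For the second, adjoin the coefficients of the operation to $K$. A change of variables only changes the data. Setting variables to zero gives test problems with $\mathcal I=\mathcal J$. For limits, the value is the maximum of $\langle\bar C,Y\rangle/\gamma(Y)$ over the unit sphere of $V$, where $\gamma$ is the gauge of the interval. It is therefore continuous in $V$, and Lemma 2.2 applies. □

We now exhibit a finite list of obstructions. Square brackets around forms denote their span, the variables $x,y,z,w$ correspond to the indices $1,2,3,4$, and $\sigma=\pm1$.

**Lemma 2.6** *None of the following spaces is $E_1$-solvable:*

$$\begin{array}{lll}V_1=[xy,\ 2xz+y^2],&V_2=[xz,\ y^2+\sigma x^2],&V_3=[x^2,\ 2xy+z^2+\sigma w^2],\\V_4=[x^2,\ xy,\ 2xz+y^2],&V_5=[xy,\ xz,\ xw],&V_6=[x^2,\ xy,\ xz,\ y^2];\end{array}$$

*$V_7=B^\perp\subset\mathcal S^3$ with $\operatorname{rank}B\ge2$; and, for $j=1,2,3$, the space $\mathcal Z_j\subset\mathcal S^4$ of matrices whose trailing $j\times j$ block is zero.*

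**Proof.** Suppose that the space is solvable. For every rational $c$ in some interval, we use Lemma 2.5 to obtain a root in $F$ of a quintic $f+cg$. This contradicts Lemma 2.4(b). Except for $\mathcal Z_2$, coprimality is seen by substituting the roots of $g$ into $f$. We use the following root count several times.

$(*)$ Let $g$ be a quintic with one triple and two simple real roots. Let $f$ be coprime to $g$, of degree at most four. Then $f+cg$ has exactly two nonreal roots for large $c$, since the triple root splits into a real root and a nonreal pair.

**The space $V_1$.** Write $Y=2\beta xy+s(2xz+y^2)$. For large $c$, maximize $\beta$ subject to

$$Y[1,2]\succeq\operatorname{diag}(-1,0),\qquad Y\preceq\begin{bmatrix}4&2&0\\2&1&0\\0&0&1/c\end{bmatrix}.$$

Equivalently, $s\ge\beta^2$ and $\begin{bmatrix}4-cs^2&2-\beta\\2-\beta&1-s\end{bmatrix}\succeq0$. We may lower $s$ to $\beta^2$. The determinant is then $\beta\,(4-5\beta-c\beta^3(1-\beta^2))$, which is positive for small $\beta>0$. So the problem is strictly feasible, and its optimum is positive and satisfies

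$$c\beta^3(1-\beta^2)=4-5\beta.$$

Apply $(*)$.

**The space $V_2$.** Write $Y=2sxz-\lambda(y^2+\sigma x^2)$. Maximize $2s-\sigma\sqrt c\,\lambda$ subject to

$$Y\preceq U_\sigma=\begin{bmatrix}(1-\sigma)/2&0&0\\0&2&1\\0&1&1\end{bmatrix}.$$

By a Schur complement this says $s^2\le g_\sigma(\lambda)$, where

$$g_{1}=\frac{\lambda(1+\lambda)}{2+\lambda}\quad(\lambda\ge0),\qquad g_{-1}=\frac{1-\lambda^2}{2+\lambda}\quad(|\lambda|\le1).$$

The function $2\sqrt{g_\sigma}-\sigma\sqrt c\,\lambda$ rises with infinite slope from the finite endpoints. For $\sigma=1$ it tends to $-\infty$ as $\lambda\to\infty$. Its maximizers are thus interior, and satisfy $cg_\sigma=(g_\sigma')^2$. For $\sigma=1$ and $\sigma=-1$ this reads, respectively,

$$c\lambda(1+\lambda)(2+\lambda)^3=(\lambda^2+4\lambda+2)^2,\qquad c(1-\lambda^2)(2+\lambda)^3=(\lambda^2+4\lambda+1)^2.\tag{2.5}$$

Apply $(*)$.

**The space $V_3$.** Write $Y=\alpha x^2+s(2xy+z^2+\sigma w^2)$. Maximize $\alpha+cs$ subject to

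$$Y\preceq y^2+z^2+2w^2+2xz+2xw.$$

The constraints are $s<1$, $\sigma s<2$ and $\alpha\le-s^2-(1-s)^{-1}-(2-\sigma s)^{-1}$. The unique optimum satisfies

$$r_\sigma(s):=2s+\frac1{(1-s)^2}+\frac\sigma{(2-\sigma s)^2}=c.\tag{2.6}$$

For $8<c<9$, the resulting quintic has exactly three real roots, all simple:

- On the feasible interval, $r_\sigma'>0$ and $r_\sigma$ runs from $-\infty$ to $\infty$. This gives one root.
- To the right of the last pole, $r_\sigma$ is strictly convex, tends to $\infty$ at both ends, and has $r_\sigma(3)<8$. This gives two roots.
- On what remains, $r_1>10$ on $(1,2)$, and $r_{-1}<0$ on $(-\infty,-2)$.

**The space $V_4$.** Write $Y=\alpha x^2+2\beta xy+s(2xz+y^2)$. Maximize $\sqrt c\,\alpha+4\beta$ subject to $Y[1,2]\succeq0$ and $Y[1,3]\preceq I$. At an optimum $\alpha=1-s^2$, $\beta=\sqrt{s-s^3}$ and $0<s<1$. Stationarity gives

$$cs^3(1-s^2)=(1-3s^2)^2,$$

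and $(*)$ applies.

**The space $V_5$.** Let the first row of $Y$ be $(0,u_1,u_2,u_3)$. By (2.4), a bound on $Y$ can express any ellipsoid in $u$, and a bound on $Y[1,2,4]$ any ellipse in $(u_1,u_3)$. Maximize $-u_1+cu_2+2u_3$ subject to

$$u_1^2+u_3^2\le u_1,\qquad u_1^2+u_2^2+u_3^2-u_1u_3\le u_1.$$

At $u=(\frac12,\frac12,\frac12)$ both constraints are active, with gradients $n_1=(0,0,1)$ and $n_2=(-\frac12,1,\frac12)$. For $c=2$ the objective is $n_1+2n_2$, so this point is the unique optimum. For $c$ near $2$, optima are nearby, and the objective is parallel to neither gradient. So both constraints stay active.

This gives $u=(1,s,s^2)/(1+s^4)$ with $s=u_2/u_1$. The whole curve is feasible, and stationarity along it gives

$$4s^5+3cs^4-4s^3-4s-c=0.$$

The left side is negative at $0$ and positive at $-1$. By Descartes' rule there are exactly three real roots.

**The space $V_6$.** Put $s=Y_{13}$. Maximize $\sqrt c\,(Y_{11}-Y_{22})+2s$ subject to $Y[1,2]\succeq0$ and $Y\preceq U_{-1}$. Equivalently,

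$$0\preceq Y[1,2]\preceq M(s)=\begin{bmatrix}1-s^2&s\\s&1\end{bmatrix}.$$

For fixed $s$, Theorem 2.1 shows that the largest value $\lambda$ of $Y_{11}-Y_{22}$ is the nonnegative eigenvalue of $\operatorname{diag}(1,-1)M(s)$. Its characteristic equation is $s^2=g_{-1}(\lambda)$. So we maximize $\sqrt c\,\lambda+2\sqrt{g_{-1}(\lambda)}$ over $[0,1]$. For large $c$ the optimum is interior, and we obtain the second equation in (2.5).

**The space $V_7$.** The matrix $Q=2xz-2y^2$ has eigenvalues $1,-1,-2$. Up to congruence and sign, $B=Q+bI$ with $b\in\{0,1,2,3\}$. Put $G=2xy+cy^2$, with $c>0$, and $v=(1,s,s^2)^T$. The stationary points of $v^TGv/v^Tv$ are the roots of

$$cs^5+3s^4+s^2-cs-1=0.\tag{2.7}$$

Descartes' rule and the values at $0$ and $-1$ give exactly three real roots. Let $s$ be the only positive one. It maximizes the quotient over $s>0$; call the maximum $\mu$.

Both $(G-\mu I)v$ and $Qv$ are orthogonal to $v$ and $dv/ds$, so they are parallel. Comparing third entries gives

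$$(G+\lambda Q)v=\mu v,\qquad\lambda=\mu s^2.$$

For $c=1$ we have $s>3/4$ and $\mu\ge1$. Hence $2\lambda>c$ for $c$ near $1$. Then $G+\lambda Q$ has trace $c-2\lambda<0$ and determinant $\lambda^2(2\lambda-c)>0$, so its other two eigenvalues are negative.

Take a rational $\gamma$ so close to $\lambda b$ that $G-\gamma I+\lambda B$ has the same inertia. Maximize $\langle G-\gamma I,W\rangle$ subject to $0\preceq W\preceq I$ and $\langle B,W\rangle=b$. Any positive definite Hankel matrix of trace one is strictly feasible. The matrix $vv^T/v^Tv$ is feasible, and is the unique maximizer of the Lagrangian with multiplier $\lambda$. So it is the unique optimum, and $s\in F$.

**The spaces $\mathcal Z_1$ and $\mathcal Z_3$.** Both lead to the secular equation familiar from trust region methods [11]. Let $D\succ0$, $a$ and $R>0$ be over $F$. Suppose that $u_0=(D+\mu I)^{-1}a$ has $\|u_0\|^2=R$ for some $\mu>0$. We claim that $u_0$ is over $F$.

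For $\mathcal Z_3$, write $Y=\begin{bmatrix}\alpha&u^T\\u&0\end{bmatrix}$ and take a rational $\kappa$ with $\kappa I\succ D$. Maximize $\alpha+2a^Tu$ subject to

$$-\operatorname{diag}(\kappa R,(\kappa I-D)^{-1})\preceq Y\preceq\operatorname{diag}(0,D^{-1}).$$

This amounts to maximizing $2a^Tu-u^TDu$ over $\|u\|^2\le R$, and the unique solution is $u_0$.

For $\mathcal Z_1$, let $G=\begin{bmatrix}-D&a\\a^T&0\end{bmatrix}$. Maximize $\langle G,W\rangle$ subject to $0\preceq W\preceq I$ and $W_{44}=1/(1+R)$. The matrix $G+(\mu-a^Tu_0)e_4e_4^T$ has the eigenvector $v=(u_0,1)$ with eigenvalue $\mu$. Its other eigenvalues are negative by interlacing. So $vv^T/(1+R)$ is the unique optimum. This proves the claim.

Now let $c\in(8,9)$ and a small $t>0$ be rational. Take

$$D=\operatorname{diag}(1,2,t^{-2})-\tfrac34I,\qquad a=(1,1,t^{-3})^T,\qquad R=c+t^{-2},\qquad\mu=\tfrac34-s.$$

The equation $\|u_0\|^2=R$ becomes

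$$\frac1{(1-s)^2}+\frac1{(2-s)^2}+\frac{(1-t^2s)^{-2}-1}{t^2}=c.$$

On $[0,\frac34]$ the left side is increasing and tends uniformly to $r_1$, and $r_1(0)<c<r_1(\frac34)$. So there is a unique root $s(t)\in(0,\frac34)$. It lies in $F$, because the first entry of $u_0$ is $1/(1-s)$. By Lemma 2.2, its limit is a root in $F$ of (2.6) with $\sigma=1$.

**The space $\mathcal Z_2$.** Write $Y=\begin{bmatrix}Y'&Z\\Z^T&0\end{bmatrix}$, and put $Z_0=\operatorname{diag}(1,2)$ and $U'=\begin{bmatrix}a&b\\b&a\end{bmatrix}$. Maximize $\operatorname{trace}Y'+2\langle Z_0,Z\rangle$ subject to $Y'\succeq0$ and $Y\preceq\operatorname{diag}(U',I)$. At the optimum $Y'=U'-ZZ^T$, and $Z$ is the Frobenius projection of $Z_0$ onto $\{Z:ZZ^T\preceq U'\}$.

Let $M=Z_0Z_0^T$. At $(a,b)=(5,2)$, the matrix $U'-M$ is positive semidefinite of rank one, with null vector $(1,-2)^T$. Take $(a,b)$ nearby with $5a-4b<17$. Then $Z_0$ is infeasible and $Z$ is close to $Z_0$. So $Y'$ has rank one, with a null vector $v=(1,s)^T$, and $s\in F$ if $a,b\in F$.

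The optimality conditions give $Z_0=(I+S)Z$ with $S=r\,vv^T/v^Tv$ and $r\ge0$. Hence $Mv=(1+r)(I+S)U'v$. With $\tilde v=(-s,1)^T$,

$$v^TMv=(1+r)^2v^TU'v,\qquad\tilde v^TMv=(1+r)\tilde v^TU'v.$$

Eliminate $r$, and put $\alpha=a/b^2$ and $\beta=1/b$. We obtain

$$(1-s^2)^2(1+4s^2)-9s^2\big(\alpha(1+s^2)+2\beta s\big)=0.\tag{2.8}$$

At $(a,b)=(5,2)$ the left side is $f_0=\frac14(16s^6-73s^4-36s^3-37s^2+4)$. Since $f_0(0)>0>f_0(\pm1)$, it has at least four distinct real roots. Since $36^2<73\cdot37$, Newton's inequalities show that it has a nonreal pair.

Let $\theta$ be its root in $(0,1)$, and adjoin $\theta$ to $K$. For small $c>0$ set

$$\alpha=\tfrac54-c,\qquad\beta=\tfrac12+\tfrac c2(\theta+\theta^{-1}).$$

Then $5a-4b=(5\alpha-4\beta)/\beta^2<17$. As $s$ is near $-2$, we may divide (2.8) by $s-\theta$:

$$\frac{f_0(s)}{s-\theta}+9cs^2(s-\theta^{-1})=0.$$

For small $c$ this quintic has exactly two nonreal roots. Its two parts are coprime: $f_0(0)\ne0$, and the identity $s^6f_0(1/s)-f_0(s)=3(1-s^2)^3$ gives $f_0(\theta^{-1})\ne0$. □

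**Remark 2.2** *A pencil $[x^2,g]$ of order $k$ reduces to $[x^2,2xy+z^2]$ if $k=3$, and to $V_3$ if $k\ge4$.* Indeed, by completing squares we may take $g$, modulo $x^2$, to be either $2xy+\sum_{j=1}^{k-2}\pm z_j^2$ or $\sum_{j=1}^{k-1}\pm z_j^2$. In the second case, substituting $z_{k-1}=x/t\pm ty$ and letting $t\to0$ gives the first. Then set the surplus variables to zero and adjust signs.

**Lemma 2.7** *No space in (B1)–(B3) is $E_0$-solvable.*

**Proof.** Delete $w$ from the test problem for $V_3$. Delete the second coordinate of $D$ and $a$ from those for $\mathcal Z_1$ and $\mathcal Z_3$. This gives test problems for $[x^2,2xy+z^2]$, for (B1), and for $[x^2,xy,xz]$. For $2<c<5$, the same arguments produce a root in $F$ of

$$2s+(1-s)^{-2}=c.$$

This cubic has one real root, since the left side increases on $s<1$ and is at least $5$ on $s>1$. Lemma 2.4 excludes these three spaces, and Remark 2.2 then excludes all of (B3).

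There remains $[xy,xz]$. As for $V_5$, we may maximize $u_1$ subject to $u_1^2+u_2^2\le u_1$ and $u_1^2+2u_2^2\le cu_2$. For large $c$, the maximizer over either ellipse lies outside the other, so both constraints are active. Then $s=u_2/u_1$ satisfies $cs(1+s^2)=1+2s^2$. For large $c$ this cubic has roots near $\pm i$, and Lemma 2.4 applies again. □

We can now prove the classification.

**Theorem 2.2** *Let $A:\mathcal S^n\to\mathcal S^m$ be any linear operator, with range $V$, and let $E$ be $E_0$ or $E_1$. The following are equivalent.*

*(i) $V$ is in one of (A1)–(A3), or $E=E_1$ and $V$ is in one of (B1)–(B3).*

*(ii) Every feasible, bounded (IVP) with operator $A$ has an optimal solution over $E(K)$, where $K$ is generated by the entries of $A,C,L,U$. Whenever (2.1) also holds, the matrices $H,P_+,P_0$ in the general solution (2.2), and a dual optimal pair (2.3), can be taken over $E(K)$.*

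*(iii) For some finitely generated field $K\subset\mathbb R$, the optimal value of (SIVP) lies in $E(K)$ for all rational $\bar C$ and all rational $L\prec0\prec U$.*

**Proof.** *(i) implies (ii).* We can choose $\bar C$ over $K$ and recover $X$ from $Y$ by linear algebra. So Lemma 2.1 gives the primal solution.

Assume (2.1), and let $\mathcal H=H\mathcal S^pH^T$. For $Z\in\mathcal H$ put

$$\Phi(Z)=\max\{\langle\bar C,Y\rangle:\ Y\in V+Z,\ L\preceq Y\preceq U\}.$$

This function is concave and finite near $0$. By Lemma 2.1, it takes values in $F$ at nearby points over $F$. Lemma 2.3 gives a supergradient $\xi$ at $0$ over $F$. Since $\Phi$ is constant on $\mathcal H\cap V$, the functional $\xi$ vanishes there. Hence some $\Lambda\in V^\perp$ over $F$ satisfies $\langle\Lambda,\cdot\rangle=-\xi$ on $\mathcal H$.

If $Y_0$ is feasible and $L\preceq Y\preceq U$, then

$$\langle\bar C,Y\rangle\le\Phi(Y-Y_0)\le\Phi(0)-\langle\Lambda,Y\rangle.$$

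Thus $\psi(\Lambda)\le\Phi(0)$, so $\Lambda$ minimizes $\psi$. Now apply Theorem 2.1.

*(ii) implies (iii).* Take the field generated by the entries of $A$.

*(iii) implies (i).* By Lemmas 2.5–2.7, it suffices to show that a space which reduces to none of those in Lemma 2.6 lies in one of the six classes. We may assume $V\ne0$ and $m=k$. Put $\rho=\max_v\dim Vv$. Call $v$ *generic* if $\dim Vv=\rho$ and some form in $V$ is nonzero at $v$. Generic vectors form a dense open set.

*Step 1: reduction to monomials.* This is a direct version of passing to a generic initial space [6, Section 15.9], using a standard argument on spaces of maps of bounded rank [7]. For generic $v$, let

$$W_v=Vv\cap v^\perp,\qquad N_v=\{Y\in V:Yv=0\}.$$

These have dimensions $\rho-1$ and $d-\rho$.

Every $Y\in N_v$ has its columns in $W_v$. To see this, let $Y_1v,\dots,Y_\rho v$ be a basis of $Vv$. For any $u$ and any $t\ne0$, the vectors $Y_j(v+tu)$ and $Yu=t^{-1}Y(v+tu)$ are dependent. Letting $t\to0$ gives $Yu\in Vv$. Also $v^TYu=0$.

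Regard $W_v$ as a space of linear forms. Choose coordinates with $v=e_1$ and $W_v=[x_2,\dots,x_\rho]$. Replacing $x_1$ by $x_1/t$ reduces $V$ to

$$[x_1^2,x_1x_2,\dots,x_1x_\rho]\oplus N_v,$$

where $N_v$ involves only $x_2,\dots,x_\rho$. Changes of these variables preserve the first summand, so we can repeat the construction on $N_v$. Thus $V$ reduces to a space of the same dimension of the form

$$[\,x_ix_j:\ 1\le i\le h,\ i\le j\le n_i\,],\qquad\rho=n_1\ge\dots\ge n_h\ge h.\tag{2.9}$$

In particular $d\le\rho(\rho+1)/2$, and $\rho=1$ gives (A2). Assume from now on that $\rho\ge2$.

*Step 2: if $d-\rho>(\rho-1)(\rho-2)/2$, then $k=\rho$.* The bound just proved, applied to $N_v$, shows that $N_vu=W_v$ for a dense open set of $u$. Choose generic $v,v'$ with $v'$ not orthogonal to $W_v$, so that $W_v\ne W_{v'}$. For $u$ in a dense open set, $Vu$ contains $W_v+W_{v'}$, which has dimension at least $\rho$. So $Vu$ equals this fixed space, and $k=\rho$.

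Hence $d=\rho(\rho+1)/2$ gives (A1). If $(\rho,d)=(3,5)$, then $V$ is a hyperplane in $\mathcal S^3$. It is not of type $V_7$, so it is in (B1).

*Step 3: the case $\rho\ge4$ with $d<\rho(\rho+1)/2$, and the case $(\rho,d)=(3,4)$, do not occur.* In these cases $h<\rho$ in (2.9). If $n_h<\rho$, keeping only $x_1,x_h,x_\rho$ gives $V_6$. If $n_h=\rho$, then $\rho\ge4$, and keeping four variables that include $x_1$ and $x_\rho$ gives some $\mathcal Z_j$.

*Step 4: $\rho=d=3$.* Let $v$ be generic and put $x=x_1$. The forms that vanish at $v$ make up a pencil

$$\mathcal P_v=\{x\ell+q_\ell:\ \ell\in W_v\},$$

where $q_\ell$ depends linearly on $\ell$ and does not involve $x$.

Suppose that some $\ell\ne0$ does not divide $q_\ell$. Complete it to a basis $\ell,\ell'$ of $W_v$. In the hyperplane $x=0$ choose vectors $u,u'$ with

$$\ell(u)=0,\quad\ell'(u)=1,\quad q_\ell(u)\ne0,\qquad\ell(u')=1,\quad\ell'(u')=0.$$

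Restrict the forms to the vectors $xv+yu+zu'$, and replace $(x,y)$ by $(x/t^2,y/t)$. The limit is $[x^2,\ xy,\ xz+q_\ell(u)y^2]$, which is $V_4$ after scaling.

Therefore $\ell$ divides $q_\ell$ for all $\ell$. For a basis $y,z$ of $W_v$, write $q_y=ym_1$ and $q_z=zm_2$. Then $y+az$ divides $m_1-m_2$ for all $a\ne0$, so $m_1=m_2$. Thus $\mathcal P_v=x_vW_v$ for a linear form $x_v$.

Choose a generic $v'$ at which neither $x_v$ nor all of $W_v$ vanishes. The pencils $\mathcal P_v$ and $\mathcal P_{v'}$ are distinct, so they span $V$ and share a nonzero form $x_v\ell=x_{v'}\ell'$. Since $\ell'(v')=0\ne x_v(v')$, the factors $x_v$ and $x_{v'}$ are proportional. So $V$ has a common linear factor. It is not $V_5$, hence it is in (B2).

*Step 5: $\rho=d=2$.* If $k=2$ we have (A3), so let $k\ge3$. A common factor gives (B2). A member of rank one gives (B3), by Remark 2.2. Suppose that $V$ has neither. We reduce it to $V_1$ or $V_2$.

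First we arrange that $k=3$. If all nonzero members have rank two, this already holds, since two members with independent column spaces would have a sum of rank four. Otherwise, restrict to the span of three general vectors $u_1,u_2,u_3$. A member of rank at least three becomes nonsingular. Two coprime forms remain coprime, since a general projective line misses their common complex zeros.

It remains to see that no member of rank one appears. For fixed $f$ of rank at least two, the triples on which $f$ has rank at most one form a set of codimension at least two:

- If $f(u_1)\ne0$, we have the nontrivial conditions $f(u_1)f(u_j)=f(u_1,u_j)^2$ on $u_2$ and on $u_3$.
- If $f(u_1)=0$, then either $u_1\in\mathcal N(f)$, or $f(u_1,u_2)=0$ is a second nontrivial condition.

The union of these sets over the projective line of members $f$ has positive codimension, as required.

Now $k=3$. The determinant is a real binary cubic on $V$, so some member $f=f(x,y)$ has rank two. Let $g$ be an independent member.

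Suppose that $g$ has no $z^2$ term. After a change of variables, $g=2xz+ay^2$. If $x$ divides $f$, we may take $f=xy$. Then $a\ne0$, and we have $V_1$. Otherwise we may take $f=y^2\pm x^2$. Subtracting a multiple of $f$ from $g$ and shifting $z$ gives $V_2$.

Suppose instead that $g$ has a $z^2$ term. We may take $g=z^2+q(x,y)$, with $q$ not a multiple of $f$.

If $f$ and $q$ are simultaneously diagonalizable, then $V$ is a plane in $[x^2,y^2,z^2]$ containing none of the three squares. Scale the variables so that its equation has coefficients $\pm1$. Two of these agree, so after a permutation $V=[z^2-x^2,\ y^2\pm x^2]$. Replacing $z$ by $x+tz$ gives $V_2$ in the limit.

If they are not, then $[f,q]$ contains no definite form. We may take $f=xy$ and $q=ax^2+by^2\ne0$ with $ab\le0$. If $ab=0$, this is $V_2$ after scaling and renaming. If $ab<0$, we may take $g=z^2-x^2+y^2$. Replacing $(y,z)$ by $(ty,\ x+t^2z)$ gives $V_1$ in the limit.

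All pairs $(\rho,d)$ have now been covered. □

## 3 CONCLUSION

We have found all operators for which (IVP) has an explicit solution for every feasible, bounded choice of $C,L,U$. Once the order $k$ is at least four, the only ones are those of rank one and those that become onto when the common null space is deleted. This is so with or without higher radicals. The theorem concerns arbitrary bounds. Other operators can have explicit solutions for special bounds, as in linear programming and in the settings of [13, 14].

One equation in order three is enough to destroy explicitness. Consider

$$\text{maximize }\ 2x_1+x_2\quad\text{subject to}\quad0\preceq\begin{bmatrix}x_0&x_1&x_2\\x_1&x_2&x_3\\x_2&x_3&x_4\end{bmatrix}\preceq I.$$

This is the test problem for $V_7$ with $b=\gamma=0$ and $c=1$. Its unique solution is $x_j=s^j/(1+s^2+s^4)$, where $s\approx0.7501$ is the positive root of

$$s^5+3s^4+s^2-s-1.$$

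This quintic is irreducible modulo $2$ and has exactly three real roots. By Lemma 2.4(a), it remains irreducible over $E_1(\mathbb Q)$. The optimal value $\mu\approx1.0977$ satisfies $\mu(1+s^2+s^4)=2s+s^2$, which is a quartic equation for $s$. Hence $\mu\notin E_1(\mathbb Q)$.

Now consider an algorithm that starts from rational numbers and uses arithmetic, comparisons, radicals, spectral decompositions of symmetric matrices, and the formulas of [19] for onto subproblems, with free parameters taken from numbers already computed. It never leaves $E_1(\mathbb Q)$, so it cannot solve this example in finitely many steps. By Theorem 2.2, adding finitely many real constants still leaves some rational $3\times3$ Hankel instance unsolved. Thus the finite pivot method suggested in [19] cannot be built from these operations.
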